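\documentclass{article}
\usepackage[round]{natbib}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Pn}{\hat P_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Self-Regularized Generalized Empirical Likelihood:\\ Efficient and Misspecification-Robust Estimation for\\ Conditional Moment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
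\maketitle

\begin{abstract}
\noindent
Efficient estimators for conditional moment restrictions rely on a smoothing parameter that vanishes with the sample size. Estimators with a fixed criterion permit standard inference when the model is wrong, but they are inefficient when it is right. We show that both properties can be had at once. Replacing the vanishing ridge penalty of functional generalized empirical likelihood by a fixed penalty that is slightly flatter than quadratic at the origin gives an estimator that is a single functional of the empirical distribution. For bounded smooth moment functions it attains Chamberlain's bound, with no smoothness condition on the optimal instrument. It is asymptotically normal around its own population value, uniformly over correctly specified, locally misspecified and globally misspecified distributions, and one sandwich formula and the ordinary bootstrap are valid throughout. Small errors obey a finite-sample sub-Gaussian bound whose constant approaches Chamberlain's variance, so the estimator is also Bahadur efficient. In a location model we prove that the customary pseudo-true values admit no confidence intervals that are both honest and efficient, that optimally weighted continuum GMM has no better tail exponent than its first step, and that ridge-regularized empirical likelihood has tail exponent zero.
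\end{abstract}

\section{Introduction}
Many parameters in causal inference and economics are defined by the requirement that a residual has mean zero given a set of instruments. Regression with heteroskedastic noise and instrumental variable regression are the basic examples of such conditional moment restrictions (CMR). A CMR amounts to infinitely many unconditional restrictions, and \citet{chamberlain} determined the smallest asymptotic variance that can be obtained from them.

With finitely many restrictions, the generalized method of moments (GMM) \citep{hansen} and generalized empirical likelihood (GEL) \citep{neweysmith} are fixed functionals of the empirical distribution, and much of their theory rests on this fact. They are efficient if the model holds. If it fails, they still converge at the rate $n^{-1/2}$ to a pseudo-true value under suitable regularity conditions, and a sandwich formula or the bootstrap gives valid inference for that value \citep{hallinoue,schennach,lee}. Their tail probabilities and their sensitivity to contamination are also well understood \citep{otsu,koe}.

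For CMR one has had to choose. Efficient estimators use a bandwidth, a sieve dimension or a ridge parameter that changes with the sample size \citep{newey90,cf,din,kta,bk}. Estimators with a fixed criterion \citep{dl,zhang} generally miss Chamberlain's bound. The functional GEL (FGEL) estimator of \citet{kremer}, which is our starting point, belongs to the first group. Its authors note that a theory under misspecification is lacking for it and for the methods they compare it with. They also leave open whether GEL with infinitely many restrictions has the finite-sample advantage over GMM that motivates it. We ask whether a single estimator can have, for a CMR, all the properties listed above for finitely many restrictions, and we show that it can.

\paragraph{Our contributions}
First, we define a self-regularized FGEL estimator whose objective does not depend on the sample size, and we prove that the underlying functional has an accurate linear approximation at every small scale (Theorem~\ref{th:expansion}).
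Second, we deduce asymptotic normality and validity of the sandwich formula and the bootstrap, uniformly in the degree of misspecification (Theorem~\ref{th:normal}), together with semiparametric efficiency under correct specification (Theorem~\ref{th:efficiency}). To our knowledge, this gives the first confidence intervals for CMR that are honest over a fixed neighborhood of the model without smoothness restrictions and have the efficient length on the model.
Third, we prove a tail bound for every sample size whose constant no consistent estimator can improve (Theorem~\ref{th:tail} and Corollary~\ref{cor:optimal}).
Finally, we show by example that the customary estimands and two standard efficient estimators lack these properties (Propositions~\ref{prop:label} and~\ref{prop:tails}).

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} develops the estimator and its theory, Section~\ref{sec:example} contains the negative results, and Section~\ref{sec:related} discusses related work. All proofs are in Appendix~\ref{app:proofs}.

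\section{Moment Restrictions and Misspecification}\label{sec:background}
We observe $n$ independent copies of $W=(X,Z)$ with distribution $P$ and empirical distribution $\Pn$, and we write $Pf$ for $E_P[f(W)]$. Given a moment function $\psi(x;\theta)\in\R^m$, the distribution $P$ is \emph{correctly specified} if
\begin{equation}\label{eq:cmr}
E_P[\psi(X;\theta_0)\mid Z]=0\quad P_Z\text{-a.s.}
\end{equation}
for some $\theta_0\in\Theta$, and \emph{misspecified} otherwise. The following conditions hold throughout. None of them involves $P$.

\begin{assumption}\label{ass}
a)~$\Theta\subset\R^p$ is compact and convex;
b)~$\psi$ is measurable in $x$ and three times continuously differentiable in $\theta$ on a neighborhood of $\Theta$, and its derivatives of orders $0$ to $3$ are bounded uniformly in $x$ and $\theta$;
c)~$\cH$ is a separable Hilbert space of measurable functions $h:\mathcal Z\to\R^m$ with $|h(z)|\le\|h\|$ for all $z$;
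d)~$\phi:\R\to\R$ is three times continuously differentiable, with $\phi''<0$, $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)=-1$.
\end{assumption}

Condition c) holds for the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel. Condition d) allows $\phi(v)=v-v^2/2$ (continuous updating), $\phi(v)=1-e^{-v}$ (exponential tilting), and $\phi(v)=\log(1+v)$ (empirical likelihood) continued smoothly to the left of $-1/2$. The moment functional $\Psi(w;\theta)\in\cH$ is defined by $\langle\Psi(w;\theta),h\rangle=\psi(x;\theta)^Th(z)$.

\paragraph{The efficiency bound}
At a correctly specified $P_0$, put $D(Z)=E[\nabla_\theta\psi(X;\theta_0)\mid Z]\in\R^{m\times p}$ and $V(Z)=E[\psi(X;\theta_0)\psi(X;\theta_0)^T\mid Z]$.

\begin{definition}\label{def:regular}
A correctly specified $P_0$ is \emph{regular} if
a)~$\theta_0$ is the only solution of \eqref{eq:cmr} and lies in the interior of $\Theta$;
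b)~$\cH$ is dense in $L^2(P_Z;\R^m)$;
c)~$V(Z)$ is a.s.\ non-singular, and $I_0=E[D(Z)^TV(Z)^{-1}D(Z)]$ is finite and non-singular.
\end{definition}

Chamberlain's bound is $\Xi_0=I_0^{-1}$. The optimal instrument $V^{-1}D$ need not be continuous or belong to $\cH$.

\paragraph{Functional GEL}
Up to the sign of $h$, the estimator of \citet{kremer} is
\begin{equation}\label{eq:fgel}
\argmin_{\theta\in\Theta}\ \sup_{h\in\cH}\Big\{\Pn\,\phi(\langle\Psi(\theta),h\rangle)-\frac{\lambda_n}{2}\|h\|^2\Big\}.
\end{equation}
In general, efficiency requires $\lambda_n\to0$. Under misspecification the population version of \eqref{eq:fgel} then changes with $n$. The natural fixed target is the minimizer of the unpenalized population criterion, but Section~\ref{sec:label} shows that no procedure gives honest and efficient inference for that target.

\section{Self-Regularized Functional GEL}\label{sec:main}

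\subsection{Our Method}
Fix any constant $\lambda>0$ and define
\begin{equation}\label{eq:penalty}
\ell(t)=\frac{\lambda}{\log(e+1/t)},\qquad \ell(0)=0,\qquad J(h)=\int_0^{\|h\|}t\,\ell(t)\,dt .
\end{equation}
The penalty $J$ is convex. Near the origin it behaves like $\lambda\|h\|^2/(2\log(1/\|h\|))$.

\begin{definition}\label{def:estimator}
For any distribution $P$ let
\[
R_P(\theta)=\max_{h\in\cH}\big\{P\,\phi(\langle\Psi(\theta),h\rangle)-J(h)\big\},\qquad T(P)=\argmin_{\theta\in\Theta}R_P(\theta),
\]
with ties broken lexicographically. The \emph{self-regularized FGEL estimator} is $\hat\theta=T(\Pn)$.
\end{definition}

By Lemma~\ref{lem:inner}, $R_P$ is continuous and the inner maximizer $h_P(\theta)$ is unique, with norm at most a constant $r$. It solves
\begin{equation}\label{eq:foc}
P\big[\phi'(\langle\Psi(\theta),h\rangle)\Psi(\theta)\big]=\ell(\|h\|)\,h .
\end{equation}
This is the first order condition of \eqref{eq:fgel} with $\lambda_n$ replaced by $\ell(\|h\|)$. If the restrictions fail, the fitted $h$ stays away from zero, and so does the ridge. If they hold, the fitted $h$ tends to zero and the ridge disappears by itself.

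The difficult case lies in between, where the violation is comparable to the sampling error. There the fitted $\|h\|$ is random even in relative terms. The logarithm in \eqref{eq:penalty} deals with this case: multiplying a small $\|h\|$ by a constant changes the ridge only by a fraction of order $1/\log(1/\|h\|)$.

\subsection{Asymptotic Properties}
The results of this subsection do not assume \eqref{eq:cmr}. As with finitely many restrictions, they need the pseudo-true value to be a non-degenerate minimum.

\begin{definition}
For $\kappa>0$, let $\cP(\kappa)$ be the set of distributions $P$ such that
a)~$T(P)$ has distance at least $\kappa$ from the boundary of $\Theta$;
b)~$R_P(\theta)-R_P(T(P))\ge\kappa|\theta-T(P)|^2$ for all $\theta\in\Theta$;
c)~$\|P[\nabla_\theta\Psi(T(P))]v\|\ge\kappa|v|$ for all $v\in\R^p$.
\end{definition}

No bound is placed on the size or the roughness of the violation of \eqref{eq:cmr}. Theorem~\ref{th:efficiency} shows that a)--c) hold automatically in a fixed neighborhood of each regular distribution.

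Write $\eta=(\theta,h)$ and $g(w;\eta)=\phi(\langle\Psi(w;\theta),h\rangle)$, and let $\nabla$ denote the derivative in $\eta\in\R^p\oplus\cH$. We compare distributions by the pseudometric
\[
\rho(P,Q)=\sup_{\theta\in\Theta,\ \|h\|\le r}\ \max_{f\in\{g,\,\nabla g,\,\nabla^2g,\,\nabla g\otimes\nabla g\}}\|(Q-P)f(\eta)\|,
\]
using operator norms for the last two entries. It is at most a constant times the total variation distance. It is also weak enough that $\rho(P,\Pn)=O_p(n^{-1/2})$ uniformly in $P$ (Lemma~\ref{lem:rho}).

Next we define an influence function at scale $\sigma>0$. Let $h_P=h_P(T(P))$ and $\eta_P=(T(P),h_P)$, and let $\Pi$ be the projection onto the $\theta$-coordinates. With $\tau=\max\{\|h\|,\sigma\}$, put
\begin{align*}
\Lambda_\sigma(h)&=\ell(\tau)I+\frac{\ell'(\tau)}{\tau}\,h\otimes h, &
N_\sigma(P)&=P\nabla^2g(\eta_P)-\diag\big(0,\Lambda_\sigma(h_P)\big),\\
\chi_{P,\sigma}(w)&=-\Pi N_\sigma(P)^{-1}\nabla g(w;\eta_P), &
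\Sigma_\sigma(P)&=\Var_P(\chi_{P,\sigma}).
\end{align*}
If $\|h_P\|\ge\sigma$, then $\Lambda_\sigma(h_P)$ is the Hessian of $J$, and $\Sigma_\sigma(P)$ is the usual sandwich variance of the saddle point. Finally, let
\[
L=\log(1/\sigma),\qquad \omega(\sigma)=\frac{\log L}{\sqrt L},
\]
so that $\omega(\sigma)\to0$ as $\sigma\to0$. All our positive results come from the following deterministic statement.

\begin{theorem}[Linear approximation at every scale]\label{th:expansion}
For each $\kappa>0$ there are $\sigma_0,C>0$ with the following property. Let $P\in\cP(\kappa)$ and $0<\sigma\le\sigma_0$, and let $Q$ be any distribution with $\rho(P,Q)\le\sigma L$. Then $N_\sigma(P)$ and $N_\sigma(Q)$ are invertible, and
\begin{align}
\big|T(Q)-T(P)-(Q-P)\chi_{P,\sigma}\big|&\le C\,\big(\rho(P,Q)+\sigma\big)\,\omega(\sigma),\label{eq:expansion}\\
\|\Sigma_\sigma(Q)-\Sigma_\sigma(P)\|&\le C\,\omega(\sigma).\label{eq:varcont}
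\end{align}
Moreover, $\sup_w|\chi_{P,\sigma}(w)|\le C\sqrt L$ and $\|\Sigma_\sigma(P)\|\le C$.
\end{theorem}

The linear term may change with $\sigma$. This freedom lets it approach an optimal instrument outside $\cH$, while the remainder stays uniformly small.

Let $\sigma_n=n^{-1/2}$ and $\hat\Sigma=\Sigma_{\sigma_n}(\Pn)$, with $\hat\Sigma=0$ if the inverse does not exist. Let $\hat\theta^*=T(\Pn^*)$, where $\Pn^*$ is the empirical distribution of $n$ draws from $\Pn$. The moments are not recentered. We write $d_{BL}$ for the bounded Lipschitz distance between laws, and $\mathcal L^*$ for the law given the data.

\begin{theorem}[Uniform asymptotic normality]\label{th:normal}
For each $\kappa>0$, uniformly over $P\in\cP(\kappa)$,
\begin{gather*}
d_{BL}\Big(\mathcal L\big(\sqrt n(\hat\theta-T(P))\big),\,\mathcal N(0,\Sigma_{\sigma_n}(P))\Big)\to0,\qquad
\hat\Sigma-\Sigma_{\sigma_n}(P)\overset{p}{\to}0,\\
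d_{BL}\Big(\mathcal L^*\big(\sqrt n(\hat\theta^*-\hat\theta)\big),\,\mathcal N(0,\Sigma_{\sigma_n}(P))\Big)\overset{p}{\to}0 .
\end{gather*}
\end{theorem}

\subsection{Efficiency for Conditional Moment Restrictions}
We now turn to distributions that satisfy \eqref{eq:cmr} and to their neighborhoods.

\begin{theorem}[Efficiency]\label{th:efficiency}
Let $P_0$ be regular. Then $T(P_0)=\theta_0$, and there are $\kappa,\delta>0$ such that every $P$ with $\rho(P_0,P)\le\delta$ belongs to $\cP(\kappa)$. Moreover, $\Sigma_\sigma(P_0)\to\Xi_0$ as $\sigma\to0$, and under $P_0$,
\[
\sqrt n(\hat\theta-\theta_0)=-\frac{1}{\sqrt n}\sum_{i=1}^n\Xi_0D(z_i)^TV(z_i)^{-1}\psi(x_i;\theta_0)+o_p(1)\overset{d}{\to}\mathcal N(0,\Xi_0).
\]
\end{theorem}

This holds for every fixed $\lambda$. For a unit vector $a$, consider the interval
\[
\mathcal I_n=a^T\hat\theta\pm z_{1-\alpha/2}\sqrt{a^T\hat\Sigma a/n},
\]
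where $z_{1-\alpha/2}$ is the standard normal quantile. We call intervals \emph{honest} over a set of distributions if their smallest coverage probability over that set is asymptotically at least $1-\alpha$.

\begin{corollary}[Honest and efficient intervals]\label{cor:honest}
The probability that $\mathcal I_n$ covers $a^TT(P)$ tends to $1-\alpha$ uniformly over any subset of $\cP(\kappa)$ on which $a^T\Sigma_{\sigma_n}(P)a$ is bounded away from zero for large $n$. For every regular $P_0$ and every $c_1>0$ there is a $\delta>0$ for which
\[
\big\{P:\ \rho(P_0,P)\le\delta,\ \ \Var_P\big(\psi(X;T(P))\mid Z\big)\succeq c_1I\ \text{a.s.}\big\}
\]
is such a subset. At every regular distribution, $\sqrt n$ times the length of $\mathcal I_n$ converges in probability to the efficient value $2z_{1-\alpha/2}\sqrt{a^T\Xi_0a}$.
\end{corollary}

Protection against misspecification therefore costs nothing to first order when the model is correct.

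\subsection{Finite-Sample Properties}
Since Theorem~\ref{th:expansion} holds at every small scale, it also controls errors much larger than $n^{-1/2}$.

\begin{theorem}[Sub-Gaussian tails]\label{th:tail}
For each $\kappa>0$ there are $\eps_0,C>0$ such that, for all $P\in\cP(\kappa)$, unit vectors $a$, $n\ge1$ and $0<\eps\le\eps_0$,
\[
P^n\big(a^T(\hat\theta-T(P))>\eps\big)\le3\exp\bigg(-\frac{n\eps^2}{2\big(a^T\Sigma_\eps(P)a+C\sqrt{\omega(\eps)}\big)}\bigg).
\]
In particular, for each regular $P_0$ and $\gamma>0$ there is an $\eps_1>0$ such that, for all $n\ge1$ and $0<\eps\le\eps_1$,
\begin{equation}\label{eq:subgauss}
P_0^n\big(a^T(\hat\theta-\theta_0)>\eps\big)\le3\exp\Big(-\frac{n\eps^2}{2(1+\gamma)\,a^T\Xi_0a}\Big).
\end{equation}
\end{theorem}

Thus Chamberlain's variance governs the error down to exponentially small probabilities. Following \citet{bahadur}, define the \emph{tail exponent} of an estimator $\tilde\theta$ at $P_0$ by
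\[
\mathcal E_a(\tilde\theta)=\limsup_{\eps\to0}\ \limsup_{n\to\infty}\ -\frac{1}{n\eps^2}\log P_0^n\big(a^T(\tilde\theta-\theta_0)>\eps\big).
\]
Larger is better. Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance.

\begin{corollary}[Bahadur efficiency and least bias]\label{cor:optimal}
Let $P_0$ be regular, with $V(Z)\succeq c_1I$ a.s.\ for some $c_1>0$.

a)~Every estimator $\tilde\theta$ that is consistent at all regular distributions has $\mathcal E_a(\tilde\theta)\le1/(2a^T\Xi_0a)$. The estimator $\hat\theta$ attains equality.

b)~As $\delta\to0$,
\[
\sup_{Q:\,d_H(P_0,Q)\le\delta}|a^T(T(Q)-\theta_0)|=(2+o(1))\,\delta\sqrt{a^T\Xi_0a}.
\]
No functional that returns the true parameter at all regular distributions has a smaller leading constant.
\end{corollary}

\section{Comparison in a Heteroskedastic Location Model}\label{sec:example}
The simplest CMR already separates our estimator from the standard ones. In this section $Y\in[-1,1]$, $Z$ is uniform on $[0,1]$, $\psi(y;\theta)=y-\theta$ and $\Theta=[-1,1]$. The space $\cH$ is an RKHS that is dense in $C[0,1]$. Under correct specification, Chamberlain's bound is $\Xi_0=1/E[1/V(Z)]$. The sample mean has asymptotic variance $E[V(Z)]$, which is strictly larger unless $V$ is constant.

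\subsection{Choice of Pseudo-True Value}\label{sec:label}
Under misspecification, $T(P)$ depends on the kernel, and hence on how the values of $Z$ are arranged. The customary pseudo-true values do not. For example, the unpenalized GEL criterion
\[
E\Big[\sup_{t}E\big[\phi(t\,\psi(Y;\theta))\mid Z\big]\Big]
\]
is an average over $Z$ of a function of the conditional law of $Y$. The same is true of the identity-weighted and continuously updated minimum distance criteria.

For $0<\delta<1$, let $\mathcal Q_\delta$ be the set of distributions whose conditional density satisfies $|2q(y\mid z)-1|\le\delta$. For $Q\in\mathcal Q_\delta$ and $k\in\mathbb N$, let $Q_k$ have conditional density $q(y\mid kz\bmod1)$. We call $T_0:\mathcal Q_\delta\to\R$ \emph{label-free} if $T_0(Q_k)=T_0(Q)$ for all $Q$ and $k$. The minimizers of the criteria just mentioned are label-free.

\begin{proposition}\label{prop:label}
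Let $0<\delta<1$ and $0<\alpha<1/2$. Let $T_0$ be label-free and equal to the true parameter at correctly specified members of $\mathcal Q_\delta$. Then no sequence of intervals for $T_0$ is honest over $\mathcal Q_\delta$ and has length $(2z_{1-\alpha/2}\sqrt{\Xi_0}+o_p(1))/\sqrt n$ at every correctly specified member.
\end{proposition}

For small $\delta$, Corollary~\ref{cor:honest}, applied with $P_0$ uniform on $[-1,1]\times[0,1]$, shows that $\mathcal I_n$ has both properties for $T$. Some dependence of the estimand on the geometry of $Z$ is therefore necessary, and the dependence in Definition~\ref{def:estimator} suffices.

\subsection{Tail Probabilities}
Let $\lambda_n>0$ tend to zero. Optimally weighted continuum GMM, in the variational form of \citet{bk}, starts from a preliminary estimate. We take the least squares estimate $\hat\theta^{(0)}=\Pn Y$ and set
\[
\hat\theta^{(i+1)}=\argmin_{\theta\in\Theta}\ \sup_{h\in\cH}\Big\{\Pn[(Y-\theta)h(Z)]-\tfrac12\Pn[(Y-\hat\theta^{(i)})^2h(Z)^2]-\tfrac{\lambda_n}{2}\|h\|^2\Big\}.
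\]
Let $\hat\theta^{\mathrm{EL}}$ be the estimator \eqref{eq:fgel} with $\phi(v)=\log(1+v)$ for $v>-1$ and $\phi(v)=-\infty$ otherwise.

\begin{proposition}\label{prop:tails}
Let $P_0$ satisfy $E[Y\mid Z]=0$ and have a conditional density on $[-1,1]$ bounded away from $0$ and $\infty$. Then $\mathcal E_1(\hat\theta)=\frac12E[1/V(Z)]$, whereas

a)~$\mathcal E_1(\hat\theta^{(k)})\le1/(2E[V(Z)])$ for every fixed number of steps $k$;

b)~$\mathcal E_1(\hat\theta^{\mathrm{EL}})=0$ if $n\lambda_n\to\infty$.
\end{proposition}

The bound in a) is the exponent of the sample mean, so optimal reweighting gains nothing on this scale. Both failures have the same cause. With a vanishing ridge, atypical data in an arbitrarily short interval of $Z$ can control the estimate, and such data cost arbitrarily little in the exponent. We make no claim about \eqref{eq:fgel} for other choices of $\phi$.

\section{Related Work}\label{sec:related}
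Chamberlain's bound has been attained with nearest neighbors \citep{robinson,newey90}, sieves \citep{ac03,din}, local empirical likelihood \citep{kta}, and regularized continua of moments \citep{cf,ck,bk,kremer,kremer23}. The nearest neighbor results already dispense with smoothness of the optimal instrument, so that feature alone is not new. All these methods use a tuning sequence. Our objective is that of \citet{kremer} with a different penalty. Their analysis treats the covariance operator of $\Psi$ as boundedly invertible. In our setting this operator is of trace class, and we do not use their theorems.

Fixed criteria are used by \citet{dl} and \citet{zhang}; see \citet{lls} for a recent kernel minimum distance framework. \citet{lp} develop a theory that is uniform in the bandwidth, in which efficiency requires the bandwidth to vanish.

Inference under misspecification with finitely many restrictions is treated by \citet{hallinoue}, \citet{schennach} and \citet{lee}, and more recently by \citet{act} and \citet{kang}. Schennach's aim of combining efficiency with root-$n$ convergence under misspecification is the closest precedent for ours. For misspecified CMR, \citet{ac07} and \citet{css} obtain limit theorems with growing sieves under approximation conditions. Their results hold at a given distribution, and Proposition~\ref{prop:label} limits what can hold uniformly for label-free targets.

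The optimality criteria in Corollary~\ref{cor:optimal} go back to \citet{bahadur} and \citet{beran}. For finitely many restrictions, tail behavior was studied by \citet{kitamura01} and \citet{otsu}, and Hellinger robustness by \citet{koe}. Proposition~\ref{prop:tails}b) uses a local version of the convex hull problem that \citet{kss} identified for empirical likelihood tests. The oscillation argument in Proposition~\ref{prop:label} follows the tradition of \citet{ls} and \citet{rr}.

Two ideas come from other fields. Damping that vanishes at an exact solution is familiar in numerical optimization \citep{yf,np}. Functions that are nearly affine at every small scale, without necessarily being differentiable, are the smooth functions of \citet{zygmund}.

\section{Conclusion}
Efficient estimation under conditional moment restrictions does not require regularization that depends on the sample size. One fixed GEL functional attains Chamberlain's bound, has the optimal tail exponent and the least local bias, and supports uniformly valid inference whether or not the restrictions hold.

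The results have limits. We assumed independent data, bounded smooth moment functions and a strongly identified finite-dimensional parameter. Coverage is uniform, but efficiency is pointwise. The ridge in the influence function is of order $\lambda/\log n$, and our remainder bound also decays logarithmically, so the constant $\lambda$ will matter in practice. We have not studied its choice or run numerical experiments. Extensions to unbounded or non-smooth moments and to neural instrument classes remain open.

\appendix
\section{Computing the Estimator}
By \eqref{eq:foc}, the inner maximizer for $\Pn$ has the form $h=\sum_i\beta_i\Psi(w_i;\theta)$. Let $G_\theta$ be the Gram matrix with entries $\langle\Psi(w_i;\theta),\Psi(w_j;\theta)\rangle$. For a scalar kernel $k$ these are $\psi(x_i;\theta)^T\psi(x_j;\theta)\,k(z_i,z_j)$. Then
\[
R_{\Pn}(\theta)=\max_{\beta\in\R^n}\Big\{\frac1n\sum_{i=1}^n\phi\big((G_\theta\beta)_i\big)-\int_0^{\sqrt{\beta^TG_\theta\beta}}t\,\ell(t)\,dt\Big\},
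\]
which is a concave problem in $n$ variables. Lemma~\ref{lem:inner} gives the gradient for the outer problem. As for FGEL, the outer problem need not be convex.

\section{Proofs}\label{app:proofs}
\subsection{Preliminaries}
Constants $c,C>0$ may change from line to line. They depend only on $\lambda$, $\kappa$ and the objects in Assumption~\ref{ass}, and also on $P_0$ in statements about a fixed $P_0$. Write $M_P(\eta)=Pg(\eta)$. This function is concave in $h$. For $h$ in a bounded set, the derivatives of $g$ up to order three are bounded uniformly in $w$ and $\theta$.

The gradient of $J$ is $j(h)=\ell(\|h\|)h$. With $t=\|h\|>0$, differentiation gives
\begin{equation}\label{eq:jder}
t\ell'(t)=\frac{\lambda}{(1+et)\log^2(e+1/t)},\qquad j'(h)=\ell(t)I+\frac{\ell'(t)}{t}h\otimes h,\qquad\|j''(h)\|\le\frac Ct .
\end{equation}
Hence $\ell(t)I\preceq j'(h)\preceq2\ell(t)I\preceq2\lambda I$, and $j$ is continuously differentiable on $\cH$ with $j'(0)=0$.

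For $d\neq0$, the set of $s\in[0,1]$ with $\|h+sd\|<\|d\|/4$ has length at most $1/2$. Integrating $j'$ along the segment therefore gives
\begin{equation}\label{eq:monotone}
\langle j(h+d)-j(h),d\rangle\ge\|d\|\,\nu(\|d\|),\qquad\nu(t)=\tfrac12t\,\ell(t/4).
\end{equation}
The function $\nu$ is an increasing homeomorphism of $[0,\infty)$. We set $r=\nu^{-1}(\sup|\psi|)$.

\begin{lemma}\label{lem:inner}
For all $P$ and $\theta$, the maximizer $h_P(\theta)$ exists and is the unique solution of \eqref{eq:foc}. It satisfies
\begin{equation}\label{eq:stability}
\nu(\|h_P(\theta)\|)\le\|P\Psi(\theta)\|,\qquad\nu(\|h_Q(\theta')-h_P(\theta)\|)\le\rho(P,Q)+C|\theta'-\theta| .
\end{equation}
Moreover, $|R_Q-R_P|\le\rho(P,Q)$, the function $R_P$ is continuous, and $\nabla R_P(\theta)=\nabla_\theta M_P(\theta,h_P(\theta))$ in the interior of $\Theta$.
\end{lemma}
\begin{proof}
The objective is continuous and strictly concave in $h$. It tends to $-\infty$ as $\|h\|\to\infty$, because $\phi(v)\le v$ and $J$ grows quadratically. This gives existence, uniqueness and \eqref{eq:foc}.

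Let $h=h_P(\theta)$. By concavity,
\[
\langle j(h),h\rangle=\langle\nabla_hM_P(\theta,h),h\rangle\le\langle P\Psi(\theta),h\rangle .
\]
With \eqref{eq:monotone} this gives the first bound, and so $\|h\|\le r$. Next let $h'=h_Q(\theta')$ and $d=h'-h$. Again by concavity,
\[
\langle j(h')-j(h),d\rangle=\langle\nabla_hM_Q(\theta',h')-\nabla_hM_P(\theta,h),d\rangle\le\langle\nabla_hM_Q(\theta',h)-\nabla_hM_P(\theta,h),d\rangle ,
\]
which gives the second bound.

All maximizers lie in the ball of radius $r$, so $|R_Q-R_P|\le\rho(P,Q)$. Finally take $Q=P$. The difference $R_P(\theta')-R_P(\theta)$ lies between $M_P(\theta',h)-M_P(\theta,h)$ and $M_P(\theta',h')-M_P(\theta,h')$, and $h'\to h$ as $\theta'\to\theta$. This proves the remaining claims.
\end{proof}

The next lemma is where the logarithm is used. Its point is that the error of linearizing $j$ is much smaller than the effect of the ridge $\ell(\sigma)\asymp1/L$, even when $d$ is larger than $h$.

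\begin{lemma}\label{lem:penalty}
For all sufficiently small $\sigma$, all $h\in\cH$ and all $\|d\|\le\sigma L^3$,
\[
\|j(h+d)-j(h)-\Lambda_\sigma(h)d\|\le C(\|d\|+\sigma)\frac{\log L}{L^2},\qquad
\|\Lambda_\sigma(h+d)-\Lambda_\sigma(h)\|\le C\frac{\log L}{L^2}.
\]
\end{lemma}
\begin{proof}
Suppose first that $\|h\|\ge\sigma L^5$. Every point of the segment from $h$ to $h+d$ has norm at least $\|h\|/2\ge\sigma$, so $\Lambda_\sigma=j'$ on it. By \eqref{eq:jder}, $j'$ varies along the segment by at most $C\|d\|/\|h\|\le C/L^2$. Both bounds follow.

Now suppose that $\|h\|<\sigma L^5$, so that the segment lies in the ball of radius $2\sigma L^5$. For $t\in[\sigma/L,2\sigma L^5]$ we have $\log(e+1/t)=L+O(\log L)$, and hence
\[
|\ell(t)-\ell(\sigma)|+t\ell'(t)\le C\frac{\log L}{L^2}.
\]
Thus $\Lambda_\sigma(h)$ and $\Lambda_\sigma(h+d)$ are both within $C\log L/L^2$ of $\ell(\sigma)I$, which proves the second bound. The same holds for $j'$ at points of the segment with norm at least $\sigma/L$. The rest of the segment has length at most $2\sigma/L$, and on it $\|j'-\ell(\sigma)I\|\le C/L$. Integrating $j'$ along the segment proves the first bound.
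\end{proof}

We write the Hessian of $M_P$ in blocks as
\[
\nabla^2M_P=\begin{pmatrix}F&B^*\\B&-A\end{pmatrix},\qquad A=-P\big[\phi''(\langle\Psi,h\rangle)\,\Psi\otimes\Psi\big]\succeq0 .
\]
At $h=0$ we have $F=0$ and $B=P\nabla_\theta\Psi(\theta)$. So for $\|h\|\le r$,
\begin{equation}\label{eq:blocks}
\|F\|+\|B-P\nabla_\theta\Psi(\theta)\|\le C\|h\|,\qquad\|A\|\le C .
\end{equation}

\begin{lemma}\label{lem:inverse}
Let $P\in\cP(\kappa)$ and evaluate the blocks at $\eta_P$. Put $K=A+\Lambda_\sigma(h_P)$ and $U=\diag(I,K^{1/2})$. For all $\sigma$ below a threshold that does not depend on $P$, the operator $N=N_\sigma(P)$ is invertible, and
\[
\|UN^{-1}U\|\le C,\qquad\|U^{-1}\|^2\le CL,\qquad\|N^{-1}\|\le CL,\qquad\|\Pi N^{-1}\|\le C\sqrt L .
\]
\end{lemma}
\begin{proof}
We have $\ell(\sigma)I\preceq K\preceq CI$, which gives the second bound. We claim that $H=F+B^*K^{-1}B$ satisfies $H\succeq cI$.

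By \eqref{eq:blocks} and condition c) in the definition of $\cP(\kappa)$, there is a constant $t_0>0$ such that the claim holds whenever $\|h_P\|\le t_0$. If instead $\|h_P\|>t_0\ge\sigma$, then $\Lambda_\sigma(h_P)=j'(h_P)$. The implicit function theorem applied to \eqref{eq:foc} shows that $\theta\mapsto h_P(\theta)$ is continuously differentiable near $T(P)$, with derivative $K^{-1}B$ at that point. Hence $H=\nabla^2R_P(T(P))$, and condition b) gives $H\succeq2\kappa I$. This proves the claim.

With $\tilde B=K^{-1/2}B$, direct multiplication verifies that
\begin{equation}\label{eq:blockinverse}
U^{-1}NU^{-1}=\begin{pmatrix}F&\tilde B^*\\\tilde B&-I\end{pmatrix}\quad\text{has inverse}\quad
\begin{pmatrix}H^{-1}&H^{-1}\tilde B^*\\\tilde BH^{-1}&\tilde BH^{-1}\tilde B^*-I\end{pmatrix}.
\end{equation}
Since $\|\tilde BH^{-1/2}\|^2=\|I-H^{-1/2}FH^{-1/2}\|\le C$, all four blocks of the inverse are bounded. This is the first bound. The last two follow from the first two and $\Pi U^{-1}=\Pi$.
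\end{proof}

\begin{lemma}\label{lem:rho}
For all $P$, $n$ and $t>0$, we have $P^n(\rho(P,\Pn)>t)\le2e^{-cnt^2}$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ consist of the functions $\langle\partial^\beta_\theta\Psi(\cdot\,;\theta),u\rangle$ with multi-index $|\beta|\le2$, $\theta\in\Theta$ and $\|u\|\le\max\{1,r\}$. Fix the sample, and let $\epsilon_i$ be independent random signs. For vectors $v_i\in\cH$, the inequality of \citet{pinelis} gives
\[
\Pr\Big(\Big\|\sum_i\epsilon_iv_i\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\|v_i\|^2}\Big).
\]
As $\partial^\beta_\theta\Psi$ is bounded and Lipschitz in $\theta$, the process $n^{-1/2}\sum_i\epsilon_i\partial^\beta_\theta\Psi(w_i;\theta)$ has sub-Gaussian increments in the metric $C|\theta-\theta'|$. Chaining over the compact set $\Theta\subset\R^p$ bounds the expected supremum of its norm by $C$. So $\mathcal F$ has Rademacher complexity at most $C/\sqrt n$.

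Now test the four quantities in the definition of $\rho$ against unit vectors of $\cH$ and coordinate vectors of $\R^p$. Each resulting function has the form $\Phi(f_1,\dots,f_4)$, where $f_i\in\mathcal F$ and $\Phi$ is one of finitely many continuously differentiable maps. These maps are Lipschitz on the bounded range of the $f_i$. By the vector contraction inequality \citep{maurer}, the Rademacher complexity of such a class is at most $\sqrt2$ times the Lipschitz constant times the sum of the complexities of the coordinate classes. Symmetrization then gives $E\rho(P,\Pn)\le C/\sqrt n$.

Changing one observation changes $\rho(P,\Pn)$ by at most $C/n$. McDiarmid's inequality gives $P^n(\rho>C/\sqrt n+t)\le e^{-cnt^2}$, and the claim follows after decreasing $c$.
\end{proof}

We also use the standard change of measure bound. If $\KL(Q\|P)<\infty$ and $Q^n(A_n)\to1$, then
\begin{equation}\label{eq:change}
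\liminf_{n\to\infty}\frac1n\log P^n(A_n)\ge-\KL(Q\|P).
\end{equation}
Indeed, the data processing inequality gives $n\KL(Q\|P)\ge-Q^n(A_n)\log P^n(A_n)-\log2$.

\subsection{Asymptotic Properties}
\paragraph{Proof of Theorem~\ref{th:expansion}}
\begin{proof}
Write $\rho=\rho(P,Q)$ and $\Delta=\eta_Q-\eta_P$.

\emph{Step 1: linearization.} Since $|R_Q-R_P|\le\rho$, condition b) gives $\kappa|T(Q)-T(P)|^2\le2\rho$. With \eqref{eq:stability} and $\rho\le\sigma L$, this makes $\|\Delta\|$ as small as we wish, uniformly in $P$ and $Q$, once $\sigma_0$ is small. In particular $T(Q)$ is an interior point. By Lemma~\ref{lem:inner},
\[
Q\nabla g(\eta_Q)=(0,j(h_Q)),\qquad P\nabla g(\eta_P)=(0,j(h_P)).
\]
Subtracting and applying Taylor's theorem gives
\[
\big(0,j(h_Q)-j(h_P)\big)=(Q-P)\nabla g(\eta_P)+P\nabla^2g(\eta_P)\Delta+O(\rho\|\Delta\|+\|\Delta\|^2).
\]
Let $s$ be any sufficiently small scale with $\|\Delta\|\le sL_s^3$, where $L_s=\log(1/s)$. Lemma~\ref{lem:penalty} at scale $s$ turns the last display into
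\begin{equation}\label{eq:linear}
N_s(P)\Delta=-(Q-P)\nabla g(\eta_P)+e_s,\qquad
\|e_s\|\le C\Big(\rho\|\Delta\|+\|\Delta\|^2+(\|\Delta\|+s)\frac{\log L_s}{L_s^2}\Big).
\end{equation}

\emph{Step 2: size of $\Delta$.} If $\|\Delta\|>\sigma$, apply \eqref{eq:linear} and Lemma~\ref{lem:inverse} with $s=\|\Delta\|$. This gives
\[
s\le CL_s\rho+Cs\Big(sL_s+\frac{\log L_s}{L_s}\Big).
\]
By Step~1, the last term is at most $s/2$ when $\sigma_0$ is small. Since $L_s\le L$, we get $s\le CL\rho$. So in all cases
\begin{equation}\label{eq:size}
\|\Delta\|\le CL(\rho+\sigma)\le\sigma L^3 .
\end{equation}

\emph{Step 3: the expansion.} By \eqref{eq:size} we may take $s=\sigma$ in \eqref{eq:linear}, and then
\[
\|e_\sigma\|\le C(\rho+\sigma)\Big(\sigma L^3+\frac{\log L}{L}\Big)\le C(\rho+\sigma)\frac{\log L}{L}.
\]
Applying $\Pi N_\sigma(P)^{-1}$, which has norm at most $C\sqrt L$, proves \eqref{eq:expansion}. The same norm bound gives $|\chi_{P,\sigma}|\le C\sqrt L$.

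\emph{Step 4: the variance.} Let $\Gamma(Q)$ be the covariance operator of $\nabla g(\eta_Q)$ under $Q$. Let $U$ be the operator of Lemma~\ref{lem:inverse} for $P$. Whenever $N_\sigma(Q)$ is invertible,
\begin{equation}\label{eq:sandwich}
\Sigma_\sigma(Q)=\Pi\,\big(UN_\sigma(Q)^{-1}U\big)\big(U^{-1}\Gamma(Q)U^{-1}\big)\big(UN_\sigma(Q)^{-1}U\big)\,\Pi^* .
\end{equation}
On the bounded range of $\langle\Psi,h_P\rangle$ we have $(\phi')^2\le-C\phi''$. Hence
\[
P\langle u,\nabla_hg(\eta_P)\rangle^2\le C\langle u,Au\rangle\le C\langle u,Ku\rangle\quad\text{for all }u\in\cH .
\]
As $\nabla_\theta g$ is bounded, $\|U^{-1}\Gamma(P)U^{-1}\|\le C$. Taking $Q=P$ in \eqref{eq:sandwich} gives $\|\Sigma_\sigma(P)\|\le C$.

By \eqref{eq:size}, Lemma~\ref{lem:penalty} and the definition of $\rho$,
\[
\|N_\sigma(Q)-N_\sigma(P)\|+\|\Gamma(Q)-\Gamma(P)\|\le C\Big(\rho+\|\Delta\|+\frac{\log L}{L^2}\Big)\le C\frac{\log L}{L^2}.
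\]
After multiplication by $U^{-1}$ on both sides, both differences have norm at most $C\log L/L$. A Neumann series then shows that $N_\sigma(Q)$ is invertible and that
\[
\|UN_\sigma(Q)^{-1}U-UN_\sigma(P)^{-1}U\|\le C\frac{\log L}{L}.
\]
Now \eqref{eq:sandwich} gives \eqref{eq:varcont}.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:normal}}
\begin{proof}
It suffices to argue along an arbitrary sequence $P=P^{(n)}\in\cP(\kappa)$. The variances are bounded, so after passing to a subsequence we may assume that $\Sigma_{\sigma_n}(P)\to\Sigma$. Write $\chi=\chi_{P,\sigma_n}$.

By Lemma~\ref{lem:rho}, $\rho(P,\Pn)=O_p(\sigma_n)$. So Theorem~\ref{th:expansion} applies to $Q=\Pn$ with probability tending to one, and
\[
\sqrt n(\hat\theta-T(P))=\sqrt n(\Pn-P)\chi+O_p(\omega(\sigma_n)),\qquad\hat\Sigma-\Sigma_{\sigma_n}(P)=O_p(\omega(\sigma_n)).
\]
Since $|\chi|\le C\sqrt{\log n}$, Lindeberg's condition holds, and the limit law is $\mathcal N(0,\Sigma)$.

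Lemma~\ref{lem:rho}, applied given the data, shows that $\rho(\Pn,\Pn^*)=O_p(\sigma_n)$. So Theorem~\ref{th:expansion}, still at $P$, also applies to $Q=\Pn^*$. Subtracting the two expansions gives
\[
\sqrt n(\hat\theta^*-\hat\theta)=\sqrt n(\Pn^*-\Pn)\chi+o_p(1).
\]
By Chebyshev's inequality, $\Var_{\Pn}(\chi)-\Var_P(\chi)=O_p(\log n/\sqrt n)$. Lindeberg's theorem, applied given the data, completes the proof.
\end{proof}

\subsection{Efficiency for Conditional Moment Restrictions}
\paragraph{Proof of Theorem~\ref{th:efficiency}}
\begin{proof}
\emph{Identification.} We have $R_{P_0}\ge0$. By \eqref{eq:foc}, $R_{P_0}(\theta)=0$ exactly when $P_0\Psi(\theta)=0$. As $\cH$ is dense in $L^2(P_Z)$, this happens only at $\theta_0$. So $T(P_0)=\theta_0$ and $h_{P_0}=0$. Put $B_0=P_0\nabla_\theta\Psi(\theta_0)$. If $B_0v=0$, density gives $D(Z)v=0$ a.s., and hence $v=0$. Thus $B_0$ is injective.

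\emph{The neighborhood.} Let $\Theta_0$ be a small closed ball around $\theta_0$ in the interior of $\Theta$. Let $\theta\in\Theta_0$ and $\rho(P_0,P)\le\delta$. Then
\[
\|P\Psi(\theta)\|+\|P\nabla_\theta\Psi(\theta)-B_0\|\le C(\delta+|\theta-\theta_0|).
\]
For $0<\zeta\le1$, define $R_P^\zeta$ like $R_P$ but with penalty $J(h)+\zeta\|h\|^2/2$. Its inner maximizer still obeys the first bound in \eqref{eq:stability}, by the same proof. By the implicit function theorem, $R_P^\zeta$ has Hessian
\[
F+B^*(A+j'(h)+\zeta I)^{-1}B,
\]
evaluated at that maximizer. By \eqref{eq:blocks}, this Hessian is $\succeq cI$ on $\Theta_0$, uniformly in $\zeta$ and $P$, once $\Theta_0$ and $\delta$ are small enough. Since $0\le R_P-R_P^\zeta\le\zeta r^2/2$, letting $\zeta\to0$ shows that $R_P$ is $c$-strongly convex on $\Theta_0$.

Outside $\Theta_0$ we have $R_{P_0}\ge3b$ for some $b>0$. If $\delta\le b$, then $R_P\ge2b$ outside $\Theta_0$, while $R_P(\theta_0)\le b$. So $T(P)\in\Theta_0$. The difference $R_P(\theta)-R_P(T(P))$ is at least $\frac c2|\theta-T(P)|^2$ on $\Theta_0$ and at least $b$ elsewhere. As $\Theta$ is bounded, conditions a)--c) hold for some $\kappa>0$.

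\emph{The influence function.} Define $S:\cH\to L^2(P_0)$ by $Sh=\psi(X;\theta_0)^Th(Z)$. Let $\xi=D(Z)^TV(Z)^{-1}\psi(X;\theta_0)$, so that $P_0[\xi\xi^T]=I_0$.

Each coordinate $\xi_k$ lies in the closure of the range of $S$. To see this, replace $V^{-1}De_k$ by zero where its norm is large, which changes $\xi_k$ little in $L^2$ by dominated convergence. Then approximate the resulting bounded function in $L^2(P_Z)$ by an element of $\cH$, using that $\psi$ is bounded. Also, $\langle Sh,\xi_k\rangle=E[h(Z)^TD(Z)e_k]$, so $B_0e_k=S^*\xi_k$.

At $\eta_{P_0}=(\theta_0,0)$ we have $\nabla g=(0,\Psi)$, $F=0$, $B=B_0$ and $K=S^*S+\ell(\sigma)I$. Define $\xi^\sigma$ coordinatewise by $\xi^\sigma_k=SK^{-1}S^*\xi_k$. Then \eqref{eq:blockinverse} gives
\[
\chi_{P_0,\sigma}=-\big(P_0[\xi^\sigma\xi^T]\big)^{-1}\xi^\sigma .
\]
By the spectral theorem, $SK^{-1}S^*=SS^*(SS^*+\ell(\sigma)I)^{-1}$ converges strongly, as $\sigma\to0$, to the projection onto the closure of the range of $S$. Therefore
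\[
\chi_{P_0,\sigma}\to-\Xi_0\,\xi\quad\text{in }L^2(P_0).
\]
It follows that $\Sigma_\sigma(P_0)\to\Xi_0$, and that the variance of $\sqrt n(\Pn-P_0)(\chi_{P_0,\sigma_n}+\Xi_0\xi)$ tends to zero. The expansion in the proof of Theorem~\ref{th:normal} gives the result.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:honest}}
\begin{proof}
The first claim follows from Theorem~\ref{th:normal} and Slutsky's lemma along subsequences. The last follows because $\hat\Sigma\overset p\to\Xi_0$ at a regular distribution. It remains to bound the variance from below on the displayed set.

Fix $\kappa$ from Theorem~\ref{th:efficiency}. By Step~1 in the proof of Theorem~\ref{th:expansion}, $\|h_P\|$ is uniformly small when $\delta$ is small. Let $(v,u)=N_\sigma(P)^{-1}(a,0)$. Then
\[
|v|\le C,\qquad Fv+B^*u=a,\qquad a^T\chi_{P,\sigma}=-v^T\nabla_\theta g-\langle u,\nabla_hg\rangle .
\]
By \eqref{eq:blocks}, $|B^*u|\ge1/2$ for small $\delta$. Write $\|u\|_2$ for the $L^2(P_Z)$ norm. Since
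\[
B^*u=P\nabla_\theta\big[\phi'(\psi^Th_P(Z))\,\psi^Tu(Z)\big],
\]
we have $|B^*u|\le C\|u\|_2$, and so $\|u\|_2\ge c$. Pointwise,
\[
|a^T\chi_{P,\sigma}+\psi^Tu(Z)|\le C\|h_P\|(1+|u(Z)|).
\]
Hence the standard deviation of $a^T\chi_{P,\sigma}$ is at least $\sqrt{c_1}\|u\|_2-C\|h_P\|(1+\|u\|_2)$. For small $\delta$ this is bounded away from zero.
\end{proof}

\subsection{Finite-Sample Properties}
\paragraph{Proof of Theorem~\ref{th:tail}}
\begin{proof}
Take $\sigma=\eps$, and write $\omega=\omega(\eps)$ and $v=a^T\Sigma_\eps(P)a\le C$. For small $\eps$ we have $1\le\omega^{-1/2}\le L$. By Lemma~\ref{lem:rho}, the event $\rho(P,\Pn)>\eps\omega^{-1/2}$ has probability at most $2\exp(-cn\eps^2/\omega)$.

Outside this event, \eqref{eq:expansion} shows that $a^T(\hat\theta-T(P))>\eps$ implies
\[
(\Pn-P)\,a^T\chi_{P,\eps}>\eps(1-C\sqrt\omega).
\]
By Bernstein's inequality, the latter has probability at most
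\[
\exp\Big(-\frac{n\eps^2(1-C\sqrt\omega)^2}{2(v+C\eps\sqrt L)}\Big).
\]
For small $\eps$ and a large enough constant $C'$, both exponentials are at most $\exp(-n\eps^2/(2(v+C'\sqrt\omega)))$. This proves the first bound. Then \eqref{eq:subgauss} follows from $\Sigma_\eps(P_0)\to\Xi_0\succ0$.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:optimal}}
\begin{proof}
For small $u\in\R^p$, write $\psi_u=\psi(X;\theta_0+u)$ and define $Q^u$ by
\[
\frac{dQ^u}{dP_0}=1+\psi_0^Tt_u(Z),\qquad t_u=-E[\psi_u\psi_0^T\mid Z]^{-1}E[\psi_u\mid Z]=-V^{-1}Du+O(|u|^2).
\]
The remainder is uniform in $Z$ because $V\succeq c_1I$. The distribution $Q^u$ has the same $Z$-marginal as $P_0$ and satisfies \eqref{eq:cmr} at $\theta_0+u$. It lies in $\cP(\kappa)$ by Theorem~\ref{th:efficiency}, so this solution is unique and the rank condition holds. Its conditional variance is $\succeq c_1I/2$. Hence $Q^u$ is regular. Expanding the density gives
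\begin{equation}\label{eq:least}
\KL(Q^u\|P_0)=\tfrac12u^TI_0u+O(|u|^3),\qquad d_H^2(P_0,Q^u)=\tfrac14u^TI_0u+O(|u|^3).
\end{equation}

a) Take $u=(1+\eps)\eps\,\Xi_0a/(a^T\Xi_0a)$, so that $a^Tu>\eps$. Under $Q^u$, a consistent estimator satisfies $a^T(\tilde\theta-\theta_0)>\eps$ with probability tending to one. The upper bound follows from \eqref{eq:change} and \eqref{eq:least}. By \eqref{eq:subgauss}, $\hat\theta$ attains it.

b) If $d_H(P_0,Q)\le\delta$, then $\rho(P_0,Q)\le C\delta$. Apply \eqref{eq:expansion} with $\sigma=\delta$ and put $f=a^T\chi_{P_0,\delta}$. Factoring the difference of the densities and using the Cauchy--Schwarz inequality gives
\[
|(Q-P_0)f|\le2\delta\,(P_0f^2)^{1/2}+\delta^2\sup|f|=(2+o(1))\,\delta\sqrt{a^T\Xi_0a}.
\]
This is the upper bound. Conversely, fix $\gamma\in(0,1)$ and take $u=2(1-\gamma)\delta\,\Xi_0a/\sqrt{a^T\Xi_0a}$. By \eqref{eq:least}, $d_H(P_0,Q^u)\le\delta$ for small $\delta$. Any functional that returns $\theta_0+u$ at $Q^u$ has bias $a^Tu=2(1-\gamma)\delta\sqrt{a^T\Xi_0a}$ there.
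\end{proof}

\subsection{The Location Model}
\paragraph{Proof of Proposition~\ref{prop:label}}
\begin{proof}
Suppose that such intervals $\mathcal J_n$ exist, and fix $Q\in\mathcal Q_\delta$. Let $\bar Q\in\mathcal Q_\delta$ have conditional density $\bar q(y)=\int_0^1q(y\mid z)\,dz$. Under $\bar Q$, the variables $Y$ and $Z$ are independent. So $\bar Q$ is correctly specified, with parameter $E_Q[Y]$.

The densities of $Q_k$ are uniformly bounded. By periodicity they converge weak-$*$ in $L^\infty$ to the density of $\bar Q$. The same holds for their $n$-fold products, because product functions span a dense subspace of $L^1$. Hence $Q_k^n(A)\to\bar Q^n(A)$ as $k\to\infty$, for each $n$ and each event $A$.

Since $T_0(Q_k)=T_0(Q)$, honesty gives $\bar Q^n(T_0(Q)\in\mathcal J_n)\ge1-\alpha-o(1)$. Under $\bar Q$, the interval therefore contains both $T_0(Q)$ and $T_0(\bar Q)$ with probability at least $1-2\alpha-o(1)$, while its length tends to zero. Thus
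\[
T_0(Q)=E_Q[Y]\quad\text{for all }Q\in\mathcal Q_\delta .
\]

Now take a correctly specified $P_0\in\mathcal Q_{\delta/2}$ with non-constant $V$. For small $t$, the distributions $dP_t=(1+t(Y-\theta_0))\,dP_0$ lie in $\mathcal Q_\delta$. This submodel has Fisher information $E[V]$ at $t=0$, and $T_0(P_t)=\theta_0+tE[V]$. So the variance bound for $T_0$ in it is $E[V]>\Xi_0$.

Choose $b$ strictly between $z_{1-\alpha/2}\sqrt{\Xi_0}$ and $z_{1-\alpha/2}\sqrt{E[V]}$. By honesty and contiguity, for each fixed $t$ the midpoint of $\mathcal J_n$ misses $T_0(P_{t/\sqrt n})$ by more than $b/\sqrt n$ with probability at most $\alpha+o(1)$ under $P_{t/\sqrt n}$. The local asymptotic minimax theorem \citep[Theorem~8.11]{vdv} says that the supremum, over finite sets of $t$, of the asymptotic worst-case value of this probability is at least $\Pr(|\mathcal N(0,E[V])|>b)>\alpha$. This is a contradiction.
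\end{proof}

\paragraph{Proof of Proposition~\ref{prop:tails}}
\begin{proof}
The value of $\mathcal E_1(\hat\theta)$ follows from Corollary~\ref{cor:optimal}.

a) Fix a small $\eps$ and put $\mu=(1+\eps)\eps$. For small $b>0$ let $\beta=b^{k+1}$, and define $Q$ with uniform $Z$ as follows. If $Z\le b$, then $Y$ is uniform on $[\mu-\beta,\mu+\beta]$. If $Z>b$, the conditional density of $P_0$ is multiplied by $1+\mu Y/E[Y^2\mid Z>b]$. Then $E_Q[Y]=\mu$. The region $Z\le b$ contributes $O(b\log(1/\beta))$ to the divergence, so
\[
\lim_{b\to0}\KL(Q\|P_0)=\frac{\mu^2}{2E[V]}+O(\mu^3).
\]

Let $\hat\Omega_i=\Pn[\Psi(\hat\theta^{(i)})\otimes\Psi(\hat\theta^{(i)})]$. Twice the criterion defining $\hat\theta^{(i+1)}$ equals $\|(\hat\Omega_i+\lambda_nI)^{-1/2}\Pn\Psi(\theta)\|^2$. This is at most $1$ at $\theta=\hat\theta^{(i)}$, because $2v-v^2\le1$. Hence it is also at most $1$ at the minimizer. By the triangle and Cauchy--Schwarz inequalities, every $h\in\cH$ satisfies
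\begin{equation}\label{eq:stuck}
|\hat\theta^{(i+1)}-\hat\theta^{(i)}|\,|\Pn h|\le2\Big(\Pn[(Y-\hat\theta^{(i)})^2h^2]+\lambda_n\|h\|^2\Big)^{1/2}.
\end{equation}

Choose a fixed $h\in\cH$ so close in $L^2$ to the indicator of $[0,b]$ that
\[
Qh>b/2,\qquad Qh^2<1,\qquad Q[(Y-\mu)^2h^2]<\beta^2 .
\]
With $Q^n$-probability tending to one, the same three inequalities hold for $\Pn$, and also $\lambda_n\|h\|^2<\beta^2$ and $|\hat\theta^{(0)}-\mu|<\beta$. On this event put $x_i=2\beta+|\hat\theta^{(i)}-\mu|$. The right side of \eqref{eq:stuck} is at most $2x_i$, so $x_{i+1}\le5x_i/b$. It follows that
\[
|\hat\theta^{(k)}-\mu|\le3\beta(5/b)^k=3\cdot5^kb .
\]
For small $b$ we conclude that $Q^n(\hat\theta^{(k)}>\eps)\to1$. Apply \eqref{eq:change}, let $b\to0$, and then let $\eps\to0$.

b) Fix $\eps\le1/4$ and $b\in(0,1)$. Under $Q$, let $Y$ be uniform on $[1/2,1]$ if $Z\le b$, and let it follow $P_0$ otherwise. Then $\KL(Q\|P_0)\le Cb$. Denote the supremum in \eqref{eq:fgel} by $\hat R(\theta)$.

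We first bound $\hat R(3/4)$ from above. Let $p_1$ be a density on $[-1,1]$ with mean $3/4$ that is bounded away from $0$ and $\infty$. Put $u=1$ for $z\le b$ and $u=p_1(y)/p_0(y\mid z)$ otherwise. Then $u$ is bounded away from $0$ and $\infty$, and $Q[u\Psi(3/4)]=0$. The inequality $\log(1+v)\le uv+u-1-\log u$ gives, under $Q$,
\[
\hat R(3/4)\le C+\frac{\|\Pn[u\Psi(3/4)]\|^2}{2\lambda_n}=C+O_p\Big(\frac1{n\lambda_n}\Big).
\]

Next let $M>4$. Take a continuous $f\ge0$ that equals $M$ on $[0,b/2]$ and $0$ on $[b,1]$, and a fixed $h\in\cH$ with $\sup|h-f|\le1/4$. For all $\theta\le\eps$, we have $(Y-\theta)h(Z)\ge-1/2$ almost surely under $Q$. If $Z\le b/2$, then also $1+(Y-\theta)h(Z)\ge M/4$. So with probability tending to one,
\[
\inf_{\theta\le\eps}\hat R(\theta)\ge\frac b3\log\frac M4-\log2-\frac{\lambda_n}{2}\|h\|^2 .
\]
For large $M$ this exceeds the bound on $\hat R(3/4)$, and hence $Q^n(\hat\theta^{\mathrm{EL}}>\eps)\to1$. By \eqref{eq:change},
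\[
\liminf_{n\to\infty}\frac1n\log P_0^n(\hat\theta^{\mathrm{EL}}>\eps)\ge-Cb .
\]
Since $b$ is arbitrary, the exponent is zero.
\end{proof}

\end{document}
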